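# A recursive criterion for directional persistence of solutions of Karush–Kuhn–Tucker systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a solution of a linearized parametric Karush–Kuhn–Tucker (KKT) system is the first-order term of solutions of the directionally perturbed system. We give a sufficient condition, defined by recursion over the degenerate constraints. It contains the existence theorem of Izmailov and Solodov and the nonzero index condition of degree theory, and it can hold when the index is zero. For a nonzero parameter direction, and under an explicit general position assumption, it reduces to a finite polyhedral test and is necessary for the conclusion to hold for all smooth systems with the given linearization. If the constraints that stay active to first order have independent gradients, then for almost every Jacobian, and for almost every symmetric one, the condition is equivalent to solvability of one linear complementarity system for all right-hand sides. For nonzero directions, we also characterize the linearizations that guarantee continuous arcs of solutions.

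**Key words:** KKT system, Directional perturbation, Sensitivity analysis, Topological degree, Q-matrix

**AMS subject classifications:** 90C31, 90C33

## 1. Introduction

Let $\Phi:\mathbf R^s\times\mathbf R^n\to\mathbf R^n$ be of class $C^1$, and let $G:\mathbf R^s\times\mathbf R^n\to\mathbf R^m$ be of class $C^2$. The subject of this note is the KKT system

$$\Psi(\sigma,x,\mu):=\Phi(\sigma,x)-\Big(\frac{\partial G}{\partial x}(\sigma,x)\Big)^T\mu=0,\qquad 0\le\mu\perp G(\sigma,x)\ge0, \tag{1.1}$$

with parameter $\sigma$ and solution set $KKT(\sigma)$. In the *optimization case* $\Phi=\partial f/\partial x$, these are the first-order conditions for minimizing $f(\sigma,\cdot)$ subject to $G(\sigma,\cdot)\ge0$.

Fix $(\bar x,\bar\mu)\in KKT(\bar\sigma)$. With all derivatives taken at this base point, put

$$H=\frac{\partial\Psi}{\partial x},\quad B=\frac{\partial G}{\partial x},\quad S_1=\frac{\partial\Psi}{\partial\sigma},\quad S_2=\frac{\partial G}{\partial\sigma},\quad S=\begin{pmatrix}S_1\\S_2\end{pmatrix}.$$

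Let $I_+=\{i\mid\bar\mu_i>0\}$ and $N=\{i\mid G_i(\bar\sigma,\bar x)>0\}$, and let $I_0$ consist of the remaining indices. Denote by $\mathcal L$ the set of triples $(d,\xi,\nu)$ that satisfy, with $\gamma=S_2d+B\xi$,

$$S_1d+H\xi-B^T\nu=0,\quad \gamma_{I_+}=0,\quad \nu_N=0,\quad 0\le\nu_{I_0}\perp\gamma_{I_0}\ge0. \tag{1.2}$$

We call $(d,\xi,\nu)\in\mathcal L$ *persistent* if for every $\rho(t)=o(t)$ there exists $r(t)=o(t)$ such that, for all small $t>0$,

$$(\bar x+t\xi,\bar\mu+t\nu)+r(t)\in KKT(\bar\sigma+td+\rho(t)). \tag{1.3}$$

Strong regularity makes every triple persistent [3], but it requires a unique multiplier. Izmailov and Solodov [14, Theorem 2.1] proved persistence without this requirement, assuming Gollan's condition for one branch of (1.1). As shown in Section 3, their assumption forces strict complementarity in (1.2). Nonunique and critical multipliers, and Hölder behavior of solutions, were studied further in [13]. The directional coderivative conditions of [2, 8] give existence as a consequence of the Aubin property, possibly relative to a set of parameters. For canonically perturbed KKT systems, the unrestricted Aubin property amounts to strong regularity [6].

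The most general existence tool known to us for the degenerate case is degree theory [7, 10, 11]. After rescaling, it gives persistence whenever $(\xi,\nu)$ is an isolated solution of (1.2) with nonzero index. For linear complementarity problems under linear perturbations, stability was characterized under a nonsingularity assumption in [9]. Two classical examples show why an exact nonlinear criterion is not obvious. Solvability for all right-hand sides does not imply nonzero degree [12], and it need not survive small perturbations even when all principal minors are nonzero [15].

In Section 2 we give a recursive sufficient condition for persistence, strictly weaker than the nonzero index condition. For $d\ne0$ and under the general position assumption stated below, it is exactly the condition under which the linearization guarantees persistence. Without general position we obtain a sufficient condition and a necessary one, and we do not claim that they coincide. Section 3 relates the condition to plain solvability and treats continuous arcs. Section 4 contains a persistent triple of index zero.

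We close this section with some notation. The rows of $B$ are $B_i$, and $B_K$ is the submatrix with rows in $K$. For a given $(d,\xi,\nu)\in\mathcal L$, put

$$E=I_+\cup\{i\in I_0\mid\nu_i>0\},\qquad J=\{i\in I_0\mid\nu_i=\gamma_i=0\},\qquad M_K=\begin{pmatrix}H&-B_K^T\\B_K&0\end{pmatrix}.$$

Two conditions on these matrices will be used.

- *General position*: $\det M_K\neq0$ whenever $E\subset K\subset E\cup J$ and $|K|\le n$.
- *Coherent orientation*: all the determinants $\det M_K$, $E\subset K\subset E\cup J$, have the same nonzero sign.

For given $E$ and $J$, general position holds for an open dense set of pairs $(H,B)$, also among those with symmetric $H$. It allows $|E\cup J|>n$, and it does not restrict the other constraints. A KKT system has *the same linearization* as (1.1) if it has the same base solution and the same $G(\bar\sigma,\bar x)$, $H$, $B$ and $S$.

## 2. Persistence of solutions under directional perturbations

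A *signature* is a vector $\alpha\in\{+,0,-\}^m$. For $u\in\mathbf R^m$, let $\pi_\alpha(u)_i$ be $u_i$, $\max\{u_i,0\}$ or $0$, according as $\alpha_i$ is $+$, $0$ or $-$. For $w=(\eta,u)\in\mathbf R^n\times\mathbf R^m$, define

$$P_\alpha(w)=\big(H\eta-B^T\pi_\alpha(u),\ B\eta+u-\pi_\alpha(u)\big).$$

This is a positively homogeneous, piecewise linear normal map [18]. The substitution $\lambda=\pi_\alpha(u)$, $u=\lambda-(B\eta-b)$ turns the equation $P_\alpha(w)=(c,b)$ into

$$\begin{gathered}H\eta-B^T\lambda=c,\qquad B_i\eta=b_i\ \ (\alpha_i=+),\\ 0\le\lambda_i\perp B_i\eta-b_i\ge0\ \ (\alpha_i=0),\qquad \lambda_i=0\ \ (\alpha_i=-).\end{gathered} \tag{2.1}$$

Let $\alpha\circ w$ be obtained from $\alpha$ by replacing each zero entry $\alpha_i$ with the sign of $u_i$. For all small $w'=(\eta',u')$,

$$\pi_\alpha(u+u')=\pi_\alpha(u)+\pi_{\alpha\circ w}(u'),\qquad P_\alpha(w+w')=P_\alpha(w)+P_{\alpha\circ w}(w'). \tag{2.2}$$

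The set $Z_\alpha=\{w\mid\alpha\circ w=\alpha\}$ is a subspace on which $P_\alpha$ is linear. Put $V_\alpha=P_\alpha(Z_\alpha)$. If $w\in Z_\alpha$, then (2.2) holds for all $w'$.

We express (1.3) in these terms by means of Kojima's mapping [16],

$$F(\sigma,x,y)=\big(\Psi(\sigma,x,y^+),\ G(\sigma,x)+y-y^+\big).$$

Its zeros correspond to the solutions of (1.1) through $\mu=y^+$ and $y=\mu-G(\sigma,x)$. Let $\bar y=\bar\mu-G(\bar\sigma,\bar x)$ and $\bar\alpha=\operatorname{sign}\bar y$. Near the base point,

$$F(\bar\sigma+e,\bar x+\eta,\bar y+u)=Se+P_{\bar\alpha}(\eta,u)+R(e,\eta,\pi_{\bar\alpha}(u)).$$

Here $R$ is the first-order Taylor remainder of $(\Psi,G)$, so it is $C^1$, with $R(0)=0$ and $R'(0)=0$.

For $(d,\xi,\nu)\in\mathcal L$ put $\bar w=(\xi,\nu-\gamma)$. Then $\pi_{\bar\alpha}(\nu-\gamma)=\nu$ and $Sd+P_{\bar\alpha}(\bar w)=0$. The *signature of the triple* is $\alpha^*=\bar\alpha\circ\bar w$. It equals $+$ on $E$, $0$ on $J$, and $-$ elsewhere. By (2.2), there is $\delta\in(0,1]$ such that, for $\rho(t)=O(t)$, small $t>0$ and $\|w\|\le\delta t$,

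$$\begin{gathered}F\big(\bar\sigma+td+\rho(t),(\bar x,\bar y)+t\bar w+w\big)=P_{\alpha^*}(w)+h_t(w),\\ h_t(w)=S\rho(t)+R\big(td+\rho(t),\,t\xi+\eta,\,t\nu+\pi_{\alpha^*}(u)\big).\end{gathered} \tag{2.3}$$

Thus, for $\rho(t)=o(t)$, solutions $r(t)=o(t)$ of (1.3) correspond to zeros $w(t)=o(t)$ of $P_{\alpha^*}+h_t$, through $r=(\eta,\pi_{\alpha^*}(u))$.

**Definition 2.1.** *A signature $\alpha$ is* regular *if for every $q\in\mathbf R^{n+m}\setminus V_\alpha$ at least one of the following holds:*

(R1) *there is $w\in P_\alpha^{-1}(q)$ such that $\alpha\circ w$ is regular;*

(R2) *$\deg(P_\alpha,\Omega,q)\neq0$ for some bounded open set $\Omega$ with $q\notin P_\alpha(\partial\Omega)$.*

*It is* weakly regular *if for every $q\notin V_\alpha$ the set $P_\alpha^{-1}(q)$ is infinite or contains a point $w$ such that $\alpha\circ w$ is weakly regular.*

Both recursions are well founded: since $q\notin V_\alpha$, the signature $\alpha\circ w$ has fewer zeros than $\alpha$. Either property implies that $P_\alpha$ is onto. If $\alpha$ has no zeros, either property means that the linear map $P_\alpha$ is nonsingular. The recursion passes through iterated directional derivatives, as in Nesterov's lexicographic differentiation [17], but each new right-hand side may depend on the solutions already chosen.

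Weak regularity is a finite polyhedral test. The map $P_\alpha$ is linear on each relatively open cone $C_{\alpha\beta}=\{w\mid\alpha\circ w=\beta\}$. Retain those $\beta\ne\alpha$ for which $\beta$ is weakly regular or $P_\alpha$ is not injective on $C_{\alpha\beta}$. Then $\alpha$ is weakly regular if and only if the retained cones $P_\alpha(C_{\alpha\beta})$ cover the complement of $V_\alpha$. Testing $\alpha^*$ takes at most $3^{|J|}$ such checks.

**Lemma 2.1.** *If $\alpha$ is regular, there exist $\varepsilon,C>0$ with the following property. If $h$ is $\varepsilon$-Lipschitz on a closed ball about $0$ of radius at least $C\|h(0)\|$, then $P_\alpha+h$ has a zero $w$ with $\|w\|\le C\|h(0)\|$.*

*Proof.* Composing $h$ with the projection onto the ball, we may assume that it is defined everywhere. We use induction on the number of zeros of $\alpha$.

Let $q\in V_\alpha^\perp$ be a unit vector. We claim that there are $\varepsilon_q,C_q>0$ such that $P_\alpha+h$ has a zero of norm at most $C_q$ whenever $h$ is $\varepsilon_q$-Lipschitz and $\|h(0)+q\|<\varepsilon_q$. Such an $h$ satisfies $\|h(w)+q\|\le\varepsilon_q(1+\|w\|)$. Under (R2), the claim therefore follows from homotopy invariance of the degree. Under (R1), with $w$ as given there, (2.2) yields

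$$(P_\alpha+h)(w+w')=P_{\alpha\circ w}(w')+\big(q+h(w+w')\big)$$

for $w'$ in a fixed ball. For small $\varepsilon_q$, the induction hypothesis applies to the right-hand side. This proves the claim.

By compactness, there are $\varepsilon,C'>0$ such that $P_\alpha+h$ has a zero of norm at most $C'$ whenever $h$ is $\varepsilon$-Lipschitz and $h(0)$ is a unit vector in $V_\alpha^\perp$. If $V_\alpha^\perp=\{0\}$, this is vacuous.

Now let $h$ be any $\varepsilon$-Lipschitz map. Let $\Pi$ be the orthogonal projector onto $V_\alpha$, and let $T:V_\alpha\to Z_\alpha$ be a linear right inverse of $P_\alpha$. We may assume that $\varepsilon\|T\|\le1/2$. The contraction principle gives $v\in V_\alpha$ with $v=-\Pi h(Tv)$, and both $\|v\|$ and $\|h(Tv)\|$ are at most $2\|h(0)\|$. Hence $v+h(Tv)$ lies in $V_\alpha^\perp$ and has norm $\theta\le2\|h(0)\|$.

If $\theta=0$, take $w=Tv$. Otherwise the compactness statement applies to

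$$\tilde h(w)=\big(v+h(Tv+\theta w)\big)/\theta$$

and gives a zero $\tilde w$ of $P_\alpha+\tilde h$. Then $Tv+\theta\tilde w$ is a zero of $P_\alpha+h$, of norm at most $2(\|T\|+C')\|h(0)\|$. $\square$

**Theorem 2.1.** *If the signature of $(d,\xi,\nu)\in\mathcal L$ is regular, then this triple is persistent. If, in addition, $\Phi'$ and $G''$ are locally Lipschitz, then (1.3) holds with $r(t)=O(\|\rho(t)\|+t^2)$.*

*Proof.* The Lipschitz constant of $h_t$ on the ball $\|w\|\le\delta t$ tends to zero, and $h_t(0)=o(t)$. For small $t$, Lemma 2.1 gives a zero of $P_{\alpha^*}+h_t$ of norm at most $C\|h_t(0)\|$. Under the additional smoothness, $h_t(0)=O(\|\rho(t)\|+t^2)$. $\square$

The next result goes in the opposite direction. It also needs no constraint qualification.

**Theorem 2.2.** *Let $(d,\xi,\nu)\in\mathcal L$ with $d\ne0$, and suppose that its signature is not weakly regular. Then there is a $C^\infty$ KKT system with the same linearization for which (1.3) has no solution $r(t)=o(t)$, even with $\rho=0$. If $H$ is symmetric, this system can be chosen in the optimization case.*

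*Proof.* For smooth $\varphi:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$, put

$$P_\alpha^{\varphi,g}(w)=P_\alpha(w)+\big(\nabla\varphi(\eta)-g'(\eta)^T\pi_\alpha(u),\ g(\eta)\big).$$

Call $\alpha$ *removable* if there are $(\varphi_k,g_k)\to0$ in $C^\infty$ such that $P_\alpha^{\varphi_k,g_k}$ has no zero in the closed unit ball. Convergence in $C^\infty$ means locally uniform convergence of all derivatives.

We first show, by induction on the number of zeros, that a signature $\alpha$ which is not weakly regular is removable. By the definition and the induction hypothesis, there is $q=(c,b)$ with a finite, possibly empty, set of preimages $w_j=(\eta_j,u_j)$, such that every $\alpha\circ w_j$ is removable. By homogeneity, $q$ can be taken arbitrarily small. The $\eta_j$ are distinct, because the vectors $\lambda$ satisfying (2.1) for a fixed $\eta$ form a convex set.

Let $(\varphi_{jk},g_{jk})$ be sequences removing $\alpha\circ w_j$. Let $\chi_j$ be smooth functions with disjoint compact supports, equal to $1$ near $\eta_j$. Set

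$$\begin{aligned}\varphi_k(\eta)&=-\langle c,\eta\rangle+\sum_j\chi_j(\eta)\big(\varphi_{jk}(\eta-\eta_j)+\langle\pi_\alpha(u_j),g_{jk}(\eta-\eta_j)\rangle\big),\\ g_k(\eta)&=-b+\sum_j\chi_j(\eta)\,g_{jk}(\eta-\eta_j).\end{aligned}$$

By (2.2), for $w'$ in a small open ball independent of $k$,

$$P_\alpha^{\varphi_k,g_k}(w_j+w')=P_{\alpha\circ w_j}^{\varphi_{jk},g_{jk}}(w')\ne0.$$

The rest of the unit ball is compact, and there $P_\alpha^{\varphi_k,g_k}$ converges uniformly to the nonvanishing map $P_\alpha-q$. So for large $k$ there are no zeros in the unit ball. Letting $q\to0$ and choosing a diagonal sequence, we see that $\alpha$ is removable.

We now construct the system. Let $\tau(\sigma)=\langle d,\sigma-\bar\sigma\rangle/\|d\|^2$. Let $\varphi(t,\eta)$ and $g(t,\eta)$ be $C^\infty$ and vanish with all derivatives at $t=0$. Evaluating them at $(\tau(\sigma),\,x-\bar x-\tau(\sigma)\xi)$, define

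$$\begin{aligned}\tilde\Phi(\sigma,x)&=B^T\bar\mu+S_1(\sigma-\bar\sigma)+H(x-\bar x)+\nabla_x\big(\varphi+\langle\bar\mu+\tau(\sigma)\nu,g\rangle\big),\\ \tilde G(\sigma,x)&=G(\bar\sigma,\bar x)+S_2(\sigma-\bar\sigma)+B(x-\bar x)+g.\end{aligned} \tag{2.4}$$

This system has the same linearization, and $\tilde\Phi$ is a gradient in $x$ if $H$ is symmetric. For $\rho=0$, the map in (2.3) becomes $P_{\alpha^*}^{\varphi(t,\cdot),g(t,\cdot)}$.

Take $t_k=2^{-k}$ and smooth functions $\psi_k$ supported in $(3t_k/4,5t_k/4)$, with $\psi_k(t_k)=1$. Put

$$(\varphi,g)(t,\eta)=\sum_k\psi_k(t)\,(\varphi_k,g_k)(\eta),$$

where $(\varphi_k,g_k)$ removes $\alpha^*$. After passing to a subsequence of $(\varphi_k,g_k)$, the $k$-th term has $C^k$-norm at most $2^{-k}$ on $\{\|\eta\|\le k\}$. Then the sum is $C^\infty$ and vanishes with all derivatives at $t=0$. For $t=t_k$ with $k$ large, the map in (2.3) has no zero with $\|w\|\le\delta t$. $\square$

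Under general position the two theorems combine into an exact criterion.

**Theorem 2.3.** *Let $(d,\xi,\nu)\in\mathcal L$ with $d\neq0$, and assume general position. The following are equivalent:*

(a) *the triple is persistent for every KKT system with the same linearization;*

(b) *its signature is weakly regular;*

(c) *its signature is regular.*

*The equivalence remains true if (a) is restricted to $C^\infty$ systems or, when $H$ is symmetric, to $C^\infty$ optimization problems.*

*Proof.* By Theorems 2.1 and 2.2, only (b)⇒(c) needs proof. General position makes sense for any signature $\alpha$, with $E$ and $J$ the sets of its positive and zero entries, and it passes from $\alpha$ to $\alpha\circ w$. By induction, it suffices to prove the following: under general position, if $P_\alpha$ is onto and $P_\alpha^{-1}(q)$ is infinite, then (R2) holds.

Since (2.1) is solvable for every $b$, the rows of $B_E$ are independent and some $v$ satisfies $B_Ev=0$, $B_Jv>0$. Fix $q=(c,b)$. For each $\eta$ occurring in a solution of (2.1), the multipliers $\lambda$ therefore form a polytope. At a vertex, the rows indexed by $K=E\cup\{i\in J\mid\lambda_i>0\}$ are independent, so $|K|\le n$ and $(\eta,\lambda_K)=M_K^{-1}(c,b_K)$. Hence only finitely many $\eta$ occur, and one of them has two different multipliers. Fix this $\eta$, and let $X$ be the compact set of points of $P_\alpha^{-1}(q)$ with first component $\eta$.

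For the midpoint $\lambda$ of the two multipliers, the rows indexed by the corresponding set $K$ are dependent. General position then gives $|K|>n$ and $\operatorname{rank}B_K=n$. Consequently there is $\kappa>0$ such that

$$\langle H\eta-c,\eta'-\eta\rangle=\sum_{i\in K\setminus E}\lambda_iB_i(\eta'-\eta)\ge\kappa\|\eta'-\eta\| \tag{2.5}$$

whenever $B_E\eta'=b_E$ and $B_J\eta'\ge b_J$.

For $\theta\in[0,1]$, put $H_\theta=(1-\theta)H+\theta I$ and

$$P^\theta(\eta',u')=P_\alpha(\eta',u')+\big((H_\theta-H)(\eta'-\eta),\,0\big).$$

If $P^\theta(\eta',u')=q$, then $\eta'$ satisfies the constraints above, and complementarity gives

$$\langle H\eta-c+H_\theta(\eta'-\eta),\,\eta-\eta'\rangle\ge0.$$

By (2.5), $\kappa\|\eta'-\eta\|\le\|H_\theta\|\,\|\eta'-\eta\|^2$. So in the closure of a small neighborhood $\Omega$ of $X$, the solution set equals $X$ for all $\theta$. It follows that $\deg(P_\alpha,\Omega,q)=\deg(P^1,\Omega,q)$.

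Take a point of $X$ corresponding to a vertex multiplier, and make its zero components $u_i$, $i\in J$, slightly negative. Call the result $w'$. The equation $P^1(w)=P^1(w')$ is the KKT system of a strictly convex quadratic program whose active constraints at the solution are independent. Thus $w'$ is its only solution. Since $P^1$ is affine near $w'$, and $P^1(w')$ is close to $q$, the degree equals $\pm1$. $\square$

## 3. Connections with degree, solvability and strong regularity

We first locate the earlier sufficient conditions within Definition 2.1.

The hypothesis of [14, Theorem 2.1] requires a set $K$ with $E\subset K\subset E\cup J$ and $\det M_K\ne0$. It also requires a solution $(\xi',\nu'_K)$ of the linear equations of that branch, for the same $d$, with $\nu'_i>0$ on $K\cap I_0$ and $(S_2d+B\xi')_i>0$ on $I_0\setminus K$. Nonsingularity forces $(\xi',\nu_K')=(\xi,\nu_K)$, and therefore $J=\emptyset$. So that result is the case of Theorem 2.1 in which $\alpha^*$ has no zeros.

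If $0$ is an isolated zero of $P_{\alpha^*}$ with nonzero index, then by homogeneity (R2) holds for every $q$, with a large ball as $\Omega$. Thus the nonzero index condition uses only the first level of the recursion.

For an individual system with a rich parameterization, there is a simple necessary condition. The rank assumption in it holds, in particular, for canonical perturbations.

**Proposition 3.1.** *If $\operatorname{rank}S=n+m$ and $(d,\xi,\nu)\in\mathcal L$ is persistent, then $P_{\alpha^*}$ is onto.*

*Proof.* Suppose that $q$ is not in the image of $P_{\alpha^*}$, which is a closed cone. Choose $e$ with $Se=-q$. For fixed $k$ and $\rho(t)=te/k$, the map in (2.3) equals $t\,(P_{\alpha^*}(w/t)-q/k+o(1))$, uniformly for $\|w\|\le\delta t$. Hence it has no zero in this ball for small $t$. Choose such values $t_k\downarrow0$, and put $\rho(t_k)=t_ke/k$ and $\rho=0$ elsewhere. This $\rho$ is $o(t)$, which contradicts persistence. $\square$

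When the relevant gradients are independent, this necessary condition is almost always sufficient.

**Theorem 3.1.** *Fix $B$, and let $\mathcal H$ be the space of all $n\times n$ matrices or the space of all symmetric ones. For every $H\in\mathcal H$ outside a set of measure zero, the following holds. If the rows $B_i$ with $\alpha_i\ne-$ are linearly independent, then $\alpha$ is regular if and only if $P_\alpha$ is onto.*

*Consequently, for such $H$, if the rows of $B_{E\cup J}$ are independent and $\operatorname{rank}S=n+m$, then the triple is persistent if and only if (2.1) with $\alpha=\alpha^*$ is solvable for all $(c,b)$.*

*Proof.* Exclude the matrices $H$ with $\det M_K=0$ for some $K$ indexing independent rows. They form a null set, since these determinants are polynomials in $H$ that do not vanish at $H=I$. The linear pieces of $P_\alpha$ have determinants $\det M_K$, so they are now nonsingular.

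The main step is to prove the following property for almost every $H$.

(T) *If $w_1,\dots,w_l$ are distinct points of $P_\alpha^{-1}(q)$ and $\beta_j=\alpha\circ w_j$, then the sum of the subspaces $V_{\beta_j}^\perp$ is direct.*

By independence of the rows, $V_\alpha$ contains a vector with any prescribed second component. Translating the $w_j$ by an element of $Z_\alpha$, we may thus assume that $q=(c,0)$. Let $E_j$ and $K_j$ be the sets where $\beta_j$ is positive and nonnegative, respectively. Then

$$B_{K_j}\eta_j=0,\qquad H\eta_j-c\in\operatorname{im}B_{E_j}^T,\qquad j=1,\dots,l. \tag{3.1}$$

The $\eta_j$ are distinct, because $\eta$ determines $\lambda$ in (2.1).

A vector $(a,a')$ lies in $V_{\beta_j}^\perp$ exactly when $B_{E_j}a=0$, $H^Ta+B^Ta'=0$, and $a'$ vanishes outside $K_j$. Here $a$ determines $a'$, and $a$ ranges over

$$W_j=\{a\mid B_{E_j}a=0,\ H^Ta\in\operatorname{im}B_{K_j}^T\}.$$

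Call $(a_j)$ a *relation* if $a_j\in W_j$ and $\sum a_j=0$. We must show that every relation is zero.

Let $\mathcal X$ be the set of all $(H,c,\eta_1,\dots,\eta_l)$, $H\in\mathcal H$, satisfying (3.1). Let $\mathcal X'$ be its subset on which all the numbers $\langle c,\eta_j\rangle$ are equal. These semialgebraic sets are finite unions of smooth manifolds [4], and there are countably many choices of $l$, $E_j$ and $K_j$. By Sard's theorem, almost every $H$ is a regular value of the projections of all these manifolds to $\mathcal H$. Fix such an $H$. Every point of $\mathcal X$ or $\mathcal X'$ above $H$ then lies on a smooth curve in the same set, with any prescribed velocity $\dot H\in\mathcal H$. Differentiating (3.1) along this curve gives $B_{K_j}\dot\eta_j=0$ and

$$\langle a,\dot H\eta_j-\dot c\rangle=0\quad\text{for all }a\in W_j. \tag{3.2}$$

Hence every relation satisfies $\sum\langle a_j,\dot H\eta_j\rangle=0$ for all $\dot H\in\mathcal H$.

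Suppose first that $\mathcal H$ consists of all matrices. Choose $y$ so that the numbers $\langle y,\eta_j\rangle$ are distinct. Taking $\dot H=zy^T$ with arbitrary $z$ shows that $(\langle y,\eta_j\rangle a_j)$ is again a relation. Iterating, we get $\sum p(\langle y,\eta_j\rangle)a_j=0$ for every polynomial $p$. Hence all $a_j$ vanish.

Now let $\mathcal H$ consist of the symmetric matrices. By (3.1), $\langle a_j,c\rangle=\langle a_j,H\eta_j\rangle=0$. Taking $\dot H=zc^T+cz^T$ therefore shows that $(\langle c,\eta_j\rangle a_j)$ is a relation. Iterating as before, we find that the $a_j$ sum to zero over each group of indices with a common value of $\langle c,\eta_j\rangle$. We may thus restrict attention to one group and use curves in $\mathcal X'$.

Along such a curve, (3.1) gives

$$-\tfrac12\langle c,\eta_j\rangle=\tfrac12\langle H\eta_j,\eta_j\rangle-\langle c,\eta_j\rangle.$$

Since $\langle H\eta_j-c,\dot\eta_j\rangle=0$, the derivative of this quantity is $\frac12\langle\dot H\eta_j,\eta_j\rangle-\langle\dot c,\eta_j\rangle$. It has the same value $\kappa$ for all $j$. Together with (3.2), this places the polynomial $\frac12\langle\dot H\eta,\eta\rangle-\langle\dot c,\eta\rangle-\kappa$ in the ideal

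$$\mathcal I=\{p\in\mathbf R[\eta]\mid p(\eta_j)=\langle a_j,\nabla p(\eta_j)\rangle=0\ \text{ for all }j\}.$$

As $\dot H$ is arbitrary, every quadratic form is congruent to an affine function modulo $\mathcal I$. By induction on the degree, so is every polynomial. The functional $p\mapsto\sum\langle a_j,\nabla p(\eta_j)\rangle$ vanishes on $\mathcal I$ and on affine functions, so it vanishes identically. The gradients of a polynomial at distinct points can be prescribed freely. Hence all $a_j$ vanish, and (T) is proved.

It remains to show that surjectivity implies regularity, which we do by induction on the number of zeros of $\alpha$. Let $q\notin V_\alpha$, with preimages $w_1,\dots,w_l$. Suppose that no $P_{\beta_j}$ is onto, and choose $q_j$ outside the image of $P_{\beta_j}$. By (T), there is $q'$ with $q'-q_j\in V_{\beta_j}$ for all $j$. The image of $P_{\beta_j}$ is invariant under translations by $V_{\beta_j}$, so $q'$ lies in none of these images.

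On the other hand, $P_\alpha(w)=q+\varepsilon q'$ has a solution for every $\varepsilon>0$. These solutions are bounded as $\varepsilon\to0$, so they accumulate at some $w_j$. Then (2.2) gives $P_{\beta_j}(w-w_j)=\varepsilon q'$ for one of them, a contradiction. Thus some $P_{\beta_j}$ is onto, the signature $\beta_j$ is regular by induction, and (R1) holds.

The last assertion follows from Theorem 2.1 and Proposition 3.1. $\square$

For nonsymmetric $H$, property (T) is closely related to Whiteley's theorem on parallel redrawings of generic hyperplane configurations [19].

Neither Theorem 2.1 nor [14, Theorem 2.1] asserts continuity of $r$. The next result determines when continuity can be guaranteed, with no general position assumption. Its sufficiency part is the usual strong regularity argument. Its necessity part is in the spirit of [6], but uses only one solution arc for each parameter arc.

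**Theorem 3.2.** *Let $(d,\xi,\nu)\in\mathcal L$ with $d\neq0$. Coherent orientation holds if and only if, for every KKT system with the same linearization and every continuous $\rho(t)=o(t)$, (1.3) has a solution $r(t)=o(t)$ that is continuous for small $t$. In that case, any two solutions of order $o(t)$ coincide for small $t$.*

*Proof.* Write $P=P_{\alpha^*}$. By Robinson's theorem [18], a normal map given by a linear map and a polyhedral convex set is a homeomorphism if its pieces have determinants of the same nonzero sign. So under coherent orientation $P^{-1}$ exists, and it is piecewise linear and Lipschitz. For small $t$, the map $w\mapsto P^{-1}(-h_t(w))$ is a contraction of the ball $\|w\|\le\delta t$. Its unique fixed point is $o(t)$ and depends continuously on $t$.

Suppose that coherent orientation fails. We construct a path $\omega$ without a *lift*, that is, without a continuous $w(\cdot)$ satisfying $P(w(\cdot))=\omega(\cdot)$.

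The signs of $u_i$, $i\in J$, divide the space into closed cells $C_K$, $E\subset K\subset E\cup J$. On $C_K$ the map $P$ has a matrix $D_K$ with $\det D_K=\det M_K$. Let $\Sigma_1$ be a finite union of hyperplanes containing the images of all facets and all singular cells. Let $\Sigma_2$ be a finite union of subspaces of codimension at least two containing the images of all points with two vanishing components $u_i$, $i\in J$. Call a polygonal path *admissible* if it misses $\Sigma_2$ and its vertices are outside $\Sigma_1$.

An admissible path meets $\Sigma_1$ finitely many times. Between these times, a lift stays in the interior of one nonsingular cell $C_K$ and equals $D_K^{-1}\omega$. If it reaches the boundary of $C_K$, exactly one $u_i$, $i\in J$, vanishes, and this component of $D_K^{-1}\omega$ changes sign. The lift must then enter the adjacent cell $C_{K'}$. The matrices $D_K$ and $D_{K'}$ differ only in the column of $u_i$. By Cramer's rule, the lift can continue exactly when $\det D_K\det D_{K'}>0$. In particular, an admissible path has finitely many lifts, each determined by its initial point.

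Consider an admissible path and one of its lifts. Starting at the cell where this lift ends, choose a chain of adjacent cells whose determinants keep the same sign until the last cell, where the determinant is zero or has the opposite sign. In the relative interior of each common facet, choose a point whose image is outside $\Sigma_2$. Through each such image, choose a short admissible segment transversal to the image of the facet. Join the end of the path and these segments successively by admissible paths inside the open convex images of the cell interiors. This is possible because $\Sigma_2$ has codimension at least two.

Along the extended path, the chosen lift follows the chain and cannot pass the last facet. Every other lift has at most one continuation. So the number of lifts has decreased, and finitely many repetitions give a path $\omega$ with no lift.

Reparameterize $\omega$ so that it is $C^\infty$. Choose disjoint intervals accumulating at $0$, and a $C^\infty$ map $q(t)=(c(t),b(t))$ that runs through $\varepsilon_k\omega$ on the $k$-th interval and vanishes with all derivatives at $0$. Such a map exists if $\varepsilon_k>0$ decreases fast enough. In (2.4), take $\varphi=-\langle c(t),\eta\rangle$ and $g=-b(t)$. For $\rho=0$, the map in (2.3) is $P(w)-q(t)$. A continuous $r(t)=o(t)$ would give a lift of $\omega$ by homogeneity, which is impossible. $\square$

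## 4. Some examples

The first example has nonunique multipliers and index zero, so neither [14, Theorem 2.1] nor the nonzero index condition applies. Its matrix is Howe's Q-matrix of degree zero [12] (see also [5, Chapter 6]). We verify all the properties that we use.

**Example 4.1.** Let $s=1$, $x=(z,x_5)\in\mathbf R^4\times\mathbf R$, and

$$f(\sigma,x)=\tfrac12\langle Az,z\rangle+x_5,\quad G(\sigma,x)=(z,\,x_5,\,x_5+\sigma),\quad A=\begin{pmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{pmatrix}.$$

At $\bar\sigma=0$, $\bar x=0$, the multipliers are $(0,0,0,0,1-\theta,\theta)$, $\theta\in[0,1]$. Take $\theta=0$ and $(d,\xi,\nu)=(1,0,0)$. Then $E=\{5\}$ and $J=\{1,2,3,4\}$. The determinants $\det M_K$ are the principal minors of $A$, whose values are $1$ (the empty minor), $-4$, $7$, $-20$, $98$, $476$ and $-5684$. So general position holds, and $\|P_{\alpha^*}(w)\|\ge\kappa\|w\|$ for some $\kappa>0$.

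To compute the index, solve $0\le z\perp Az+(1,1,1,1)^T\ge0$. The support of $z$ cannot contain both $4$ and some $i\le3$, since the sum of those two rows of $A$ is positive. Summing the first three rows likewise excludes the support $\{1,2,3\}$. The remaining supports are the empty set, the four singletons and the three pairs in $\{1,2,3\}$. Each gives a strictly complementary solution. Hence the index is $1-4+3=0$.

Nevertheless, $\alpha^*$ is regular. Otherwise, by Theorem 2.3 and the proof of Theorem 2.2, it would be removable. Multiply the removing pairs $(\varphi_k,g_k)$ by a cutoff function equal to $1$ near the unit ball. By the bound on $\|P_{\alpha^*}\|$, the map $P_{\alpha^*}^{\varphi_k,g_k}$ then has no zeros at all for large $k$. Use the first five perturbed constraints as global coordinates, and set the fifth equal to zero. We obtain a smooth function $\psi$ that has no stationary point on $\mathbf R^4_+$ and equals $\frac12\langle Az,z\rangle$ outside a bounded set.

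The classical mountain pass argument [1] rules this out. The field $Y(z)=(z-\nabla\psi(z))^+-z$ is Lipschitz, its forward flow preserves $\mathbf R_+^4$, and $\langle\nabla\psi,Y\rangle\le-\|Y\|^2$ there. It has no zeros on $\mathbf R^4_+$ and is positively homogeneous outside a bounded set. Hence $\psi$ decreases along the flow at a rate bounded away from zero.

On the part of $\mathbf R^4_+$ where $z_4=z_1+z_2+z_3$, we have $\langle Az,z\rangle\ge4z_4^2$, so $\psi$ is bounded below there by some $-C$. Distant points of the first and fourth coordinate axes lie on opposite sides of this hyperplane and satisfy $\psi<-C$. They stay on their sides under the flow. In finite time, the flow carries the segment joining them to a path on which $\psi<-C$. This path must cross the hyperplane, a contradiction.

By Theorem 2.1, the triple is persistent for every KKT system with this linearization, including those in which $\Phi$ is not a gradient. By Theorem 3.2, the solutions cannot always be chosen continuous in $t$.

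The second example shows that the exceptional set in Theorem 3.1 cannot be omitted, even under general position.

**Example 4.2.** Kelly and Watson [15] showed that there is a $4\times4$ matrix $A$ with nonzero principal minors such that $0\le z\perp Az-c\ge0$ is solvable for all $c$, while this fails for some matrices $A'$ arbitrarily close to $A$. Let $\sigma=(\sigma_0,\sigma')\in\mathbf R\times\mathbf R^4$, $\Phi(\sigma,x)=Ax+\sigma'$ and $G(\sigma,x)=x$. Take the origin as the base point, with $d=(1,0)$ and $\xi=\nu=0$.

General position holds and $P_{\alpha^*}$ is onto. For this affine system the triple is persistent, with $r(t)=O(\|\rho(t)\|)$. But $\alpha^*$ is not regular. Otherwise Lemma 2.1, applied to $h(w)=((A'-A)\eta-c,\,0)$, would give solvability for all $c$ and all $A'$ near $A$. By Theorem 2.3, persistence fails for another $C^\infty$ system with the same linearization.
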